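# How outdated may the half-spaces be? A sharp 3/4 law for an inertial method for the multiple-set split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial viscosity method of Taddele, Kumam and Gebrie (J. Inequal. Appl. 2020:244) builds its half-spaces at one point and applies them at another. We determine how far this mismatch can be pushed. Let $\alpha_n$ be the viscosity parameter, and let the half-spaces of step $n$ come from iterates at most $\tau_n$ steps old. For consistent problems with subdifferentials bounded on bounded sets, the method converges strongly, with unchanged stepsizes, whenever $\tau_n=o(\alpha_n^{-3/4})$. This is sharp for every admissible nonincreasing $\{\alpha_n\}$. On a fixed planar problem, suitably chosen lags that are eventually at most $\kappa\alpha_n^{-3/4}$, $0<\kappa\le1$, make the iterates circle the solution forever, and the worst limiting error has exact order $\kappa^4$. The exponent $3/4$ is due to the safeguard $\max\{1,\cdot\}$ in the stepsize. Without the safeguard the exponent is $1/2$, which we show to be sharp for under-relaxed steps.

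**MSC:** 47H09; 65J15; 65K05; 90C25

**Keywords:** Multiple-set split feasibility problem; Outdated subgradients; Unbounded delay; Inertial extrapolation; Self-adaptive stepsize; Lower bound

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. The multiple-set split feasibility problem (MSSFP) of Censor et al. [2], which extends the problem of Censor and Elfving [3], asks for a point of

$$\Omega=\{x\in H_1:\ c_i(x)\le0\ (1\le i\le N),\quad q_j(Ax)\le0\ (1\le j\le M)\}.$$

We always assume that $\Omega\ne\emptyset$ and that the functions $c_i,q_j$ are real-valued, convex and subdifferentiable, with subdifferentials bounded on bounded sets.

Yang [4] relaxed Byrne's CQ algorithm [5] by replacing each sublevel set with a half-space obtained from a subgradient. López et al. [6] supplied a stepsize that does not involve $\|A\|$. Taddele, Kumam and Gebrie [1] combined these ideas with inertia and a viscosity term [7], and proved strong convergence for the MSSFP.

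Two details of their method lead to our question. First, the half-spaces are built at $x_n$ but applied at the extrapolated point $y_n$, so the method already uses slightly outdated information. Second, the gradient norm in the stepsize of [6] is replaced by its maximum with $1$. (A similar safeguard for Polyak steps is studied in [8].) How outdated may the half-spaces be, and does the safeguard affect the answer? This matters when subgradients are computed by separate processors and arrive late.

The closest work we know is that of Combettes and Eckstein [9], who project onto half-spaces built from outdated data without shortening the steps, but assume bounded lags. Elsner, Koltracht and Neumann [10] also assume bounded lags. So do Heaton and Censor [11], who use steps below $1/(2\tau+1)$ for a lag bound $\tau$. For coordinate updates of a fixed operator, Hannah and Yin [12] allow unbounded delays with delay-dependent steps, and Wu et al. [13] allow them with delay-free parameters. These results do not cover projections onto subgradient half-spaces of unbounded age.

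We prove that the following lags $\tau_n$ preserve strong convergence (Theorem 3.2). The algorithm does not need to know them.

| Stepsize and problem class | Sufficient condition |
|---|---|
| safeguarded, as in [1] | $\tau_n=o(\alpha_n^{-3/4})$ |
| plain, as in [6] | $\tau_n=o(\alpha_n^{-1/2})$ |
| either, with $\operatorname{int}\Omega\neq\emptyset$ | $\sum_{n-\tau_n<l\le n}\alpha_l\to0$ |

In the first and third rows we also weaken the inertial condition $\|y_n-x_n\|=o(\alpha_n)$ of [1] to $\|y_n-x_n\|\to0$.

Our main construction (Theorem 3.3) shows that $o(\cdot)$ cannot be replaced by any small constant factor in the first two rows. It applies to every admissible nonincreasing $\{\alpha_n\}$, with under-relaxed steps in the second row. The lags are chosen adversarially and obey their bound from some index on, and the half-spaces are used in the order in which they were built. Example 4.1 shows that the third row is sharp when $n-\tau_n$ is nondecreasing and unbounded.

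The heuristic is as follows. Outdated half-spaces can push the iterate sideways. Turning through a fixed angle in $\tau$ steps loses about $\tau^{-2}$ of squared distance per step with the plain stepsize, and about $\tau^{-4/3}$ with the safeguard. The viscosity term can restore about $\alpha_n$ per step.

That many small projections turn a vector at little cost is classical, and underlies Hundal's example [14]. A square-root scale also occurs in the quasi-cyclic control of Tseng and Bertsekas [15]. To our knowledge, the thresholds above and the rotation sustained by lag and viscosity are new.

## 2 Preliminary

We write $P_C$ for the metric projection onto $C$, $\rightharpoonup$ for weak convergence, and $t_+=\max\{t,0\}$. In this section $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For a sequence $\{x_n\}_{n\ge0}$ and integers $0\le\tau_n\le n$, put

$$v_n=x_n-x_{n-1},\qquad I_n=\{n-\tau_n+1,\dots,n\},\qquad u_n=\max_{n-\tau_n\le k\le n}\|x_n-x_k\|.$$

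**Lemma 2.1** (Hardy and Littlewood [16]) *For each $p>1$ there is $K_p$ such that every nonnegative sequence $\{t_l\}_{l\in\mathbb Z}$ satisfies*

$$\sum_n(t_n^*)^p\le K_p\sum_n t_n^p,\qquad\text{where } t_n^*=\sup_{r\ge1}\frac1r\sum_{l=n-r+1}^n t_l .$$

**Lemma 2.2** *Let $\{x_n\}$ be bounded, let $\kappa>0$, and put $K_1=1$. Assume either that $p>1$ and $\tau_n\le\kappa\alpha_n^{-1/p}$ for all large $n$, or that $p=1$ and $\sum_{l\in I_n}\alpha_l\to0$. Then*

$$\limsup_{a\to\infty}\ \sup_{b\ge a}\Big(\sum_{n=a}^b\alpha_nu_n^p-K_p\kappa^p\sum_{l=a+1}^b\|v_l\|^p\Big)\le0 .$$

*Proof* Let $a$ be large. Call $n\in[a,b]$ *early* if $n-\tau_n<a$, and *late* otherwise. Put $t_l=\|v_l\|$ for $a<l\le b$ and $t_l=0$ elsewhere. For late $n$ we have $u_n\le\sum_{l\in I_n}t_l$.

Let $p>1$. For late $n$ we get $\alpha_nu_n^p\le\kappa^p(t_n^*)^p$, and Lemma 2.1 applies. An early $n$ has $\tau_n\ge n-a+1$. Hence the sum of $\alpha_n$ over early $n$ is at most

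$$\sum_{l\ge1}\min\Big\{\sup_{n\ge a}\alpha_n,\ \kappa^pl^{-p}\Big\},$$

which tends to $0$ by dominated convergence. Since $\{u_n\}$ is bounded, the assertion follows.

Let $p=1$, and put $S_a=\sup_{n\ge a}\sum_{l\in I_n}\alpha_l$, so that $S_a\to0$. For fixed $l$, all $n\in[a,b]$ with $l\in I_n$ belong to $I_{n'}$, where $n'$ is the largest of them. Their weights $\alpha_n$ therefore sum to at most $S_a$. Thus the late indices contribute at most $S_a\sum t_l$. The early ones have $a\in I_n$ and contribute at most $S_a\sup u_n$. □

The next lemma uses a last-index argument in the spirit of Maingé [17].

**Lemma 2.3** *Let $\{E_n\}$ be bounded below, let $K,\zeta>0$ and $\Theta\in\mathbb R$, and suppose that $\limsup_{a\to\infty}\sup_{b\ge a}\sum_{n=a}^br_n\le0$. Assume that, for all large $n$,*

$$E_{n+1}\le E_n+r_n+K\alpha_n,\qquad\text{and}\qquad E_{n+1}\le E_n+r_n-\zeta\alpha_n\ \text{ if }E_n\ge\Theta .$$

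*Then $\limsup E_n\le\Theta$.*

*Proof* If $E_n\ge\Theta$ for all large $n$, summation gives $E_n\to-\infty$, which is impossible. So the last index $a=a(n)\le n$ with $E_a<\Theta$ exists for large $n$ and tends to infinity. Finally, $E_{n+1}\le\Theta+K\alpha_a+\sum_{l=a}^nr_l$. □

## 3 Main result

Let $V:H_1\to H_1$ be a contraction with constant $\gamma<1$, and let $\bar x$ be the unique fixed point of $P_\Omega V$. Thus

$$\langle V(\bar x)-\bar x,x-\bar x\rangle\le0\qquad(x\in\Omega).\tag{1}$$

At step $n$, each constraint supplies a half-space built at some iterate $x_k$ with $n-\tau_n\le k\le n$:

$$\begin{aligned}C_{i,n}&=\{x: c_i(x_k)+\langle\xi,x-x_k\rangle\le0\},&&\xi\in\partial c_i(x_k),\\ Q_{j,n}&=\{y: q_j(Ax_k)+\langle\xi',y-Ax_k\rangle\le0\},&&\xi'\in\partial q_j(Ax_k).\end{aligned}$$

The index $k$ may differ between constraints. In all cases $\Omega\subset C_{i,n}$ and $A\Omega\subset Q_{j,n}$.

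---

**Algorithm 1** Choose $x_0,x_1\in H_1$. For $n\ge1$, put $y_n=x_n+\theta_nv_n$, choose $i$ maximizing $\operatorname{dist}(y_n,C_{i,n})$, and compute

$$\begin{aligned}F_{j,n}&=\tfrac12\operatorname{dist}^2(y_n,C_{i,n})+\tfrac12\operatorname{dist}^2(Ay_n,Q_{j,n}),\\ G_{j,n}&=(I-P_{C_{i,n}})y_n+A^*(I-P_{Q_{j,n}})Ay_n,\\ s_n&=\rho_n\sum_{j=1}^M\delta_{j,n}\frac{F_{j,n}}{d_{j,n}^2}G_{j,n},\qquad z_n=y_n-s_n,\\ x_{n+1}&=\alpha_nV(y_n)+(1-\alpha_n)z_n.\end{aligned}$$

The *safeguarded rule* (S) is $d_{j,n}=\max\{1,\|G_{j,n}\|\}$. The *plain rule* (P) is $d_{j,n}=\|G_{j,n}\|$, with terms having $G_{j,n}=0$ omitted.

---

With (S) and $\tau_n=0$ this is Algorithm 1 of [1]. The following conditions are among the hypotheses of [1, Theorem 3.2].

(C1) $\delta_{j,n}>0$, $\sum_j\delta_{j,n}=1$ and $\liminf_n\delta_{j,n}>0$ for each $j$.

(C2) $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

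(C3) $0\le\theta_n\le\theta<1$ and $\theta_n\|v_n\|=o(\alpha_n)$.

(C4) $0<\rho_n<4$ and $\liminf\rho_n(4-\rho_n)>0$.

We also use a weaker form of (C3).

(C3′) $0\le\theta_n\le\theta<1$ and $\theta_n\|v_n\|\to0$.

Put $D_n=\sum_j\delta_{j,n}F_{j,n}^2/d_{j,n}^2$. Part (i) of the next lemma is the basic estimate of [1]. Part (ii) is the source of the exponent $3/4$.

**Lemma 3.1** *Assume* (C1) *and* (C4)*, and let $w\in\Omega$.*

(i) $\|s_n\|^2\le16D_n$ *and* $\|z_n-w\|^2\le\|y_n-w\|^2-\rho_n(4-\rho_n)D_n$.

(ii) *Under* (S)*,* $\|s_n\|\le4\sqrt{2(1+\|A\|^2)}\,D_n^{3/4}$.

(iii) *If $\Omega$ contains the closed ball of radius $\varrho$ about $w$, then $2\varrho\|s_n\|$ may be subtracted from the right side of the second inequality in* (i).

*Proof* Firm nonexpansiveness gives $\langle G_{j,n},y_n-w\rangle\ge2F_{j,n}$. In particular, $G_{j,n}=0$ implies $F_{j,n}=0$. It follows that $\langle s_n,y_n-w\rangle\ge2\rho_nD_n$, while convexity gives $\|s_n\|^2\le\rho_n^2D_n$. Expanding $\|y_n-w-s_n\|^2$ proves (i).

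Put $L=\sqrt{2(1+\|A\|^2)}$. By Cauchy–Schwarz, $\|G_{j,n}\|\le LF_{j,n}^{1/2}$. Under (S) we have $d_{j,n}\ge1$, so Jensen's inequality gives

$$\|s_n\|\le4L\sum_j\delta_{j,n}(F_{j,n}/d_{j,n})^{3/2}\le4LD_n^{3/4}.$$

For (iii), with $s_n\ne0$, apply (i) at the point $w+\varrho s_n/\|s_n\|$. □

**Theorem 3.2** *Assume* (C1)*,* (C2)*,* (C4) *and one of the following:*

(a) *rule* (S)*, condition* (C3′)*, and $\tau_n=o(\alpha_n^{-3/4})$;*

(b) *rule* (P)*, condition* (C3)*, and $\tau_n=o(\alpha_n^{-1/2})$;*

(c) *either rule, condition* (C3′)*, $\operatorname{int}\Omega\ne\emptyset$, and $\sum_{l\in I_n}\alpha_l\to0$.*

*Then the sequence generated by Algorithm 1 converges strongly to $\bar x$.*

*Proof* Let $p=4/3$, $2$, $1$ in cases (a), (b), (c), respectively. In each case

$$\theta_n\|v_n\|\to0,\qquad\theta_n\|v_n\|^2=o(\|v_n\|^p+\alpha_n).\tag{2}$$

For $p<2$ this follows from $\theta_n\|v_n\|^{2-p}\le(\theta_n\|v_n\|)^{2-p}$. For $p=2$ it follows from (C3) and $\|v_n\|\le1+\|v_n\|^2$.

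Call $w$ *admissible* if $w\in\Omega$ in cases (a) and (b), and if $w\in\operatorname{int}\Omega$ in case (c). Admissible points are dense in $\Omega$. For such a point write

$$\Gamma_n=\|x_n-w\|^2,\qquad Y_n=\|y_n-w\|^2,\qquad g=V(w)-w,\qquad\sigma=1-\gamma^2.$$

Following Attouch and Cabot [18], put $\pi_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots$. Then $1\le\pi_n\le1/(1-\theta)$ and $\pi_n=1+\theta_{n+1}\pi_{n+1}$.

*Claim 1: The sequence $\{x_n\}$ is bounded, whatever the lags. Moreover, for admissible $w$ and $\zeta>0$ there are $c'>0$ and real numbers $E_n$ such that, for large $n$, $E_n\ge\frac12\Gamma_n-\zeta$ and*

$$E_{n+1}-E_n\le\pi_n\alpha_n\Big(2\langle g,x_n-w\rangle+2\zeta-\frac\sigma4E_n\Big)-c'(D_n+\|v_n\|^p).\tag{3}$$

Write $x_{n+1}-w=(1-\alpha_n)(z_n-w)+\alpha_n(V(y_n)-V(w))+\alpha_ng$. Use $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, the convexity of $\|\cdot\|^2$, and Lemma 3.1. For some $c>0$ and all large $n$, we obtain

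$$\Gamma_{n+1}\le(1-\sigma\alpha_n)Y_n-c(D_n+\|s_n\|^p)+2\alpha_n\langle g,x_{n+1}-w\rangle.\tag{4}$$

The definition of $x_{n+1}$ also gives

$$\|v_{n+1}\|\le\theta_n\|v_n\|+\|s_n\|+\alpha_n(\|g\|+2\sqrt{Y_n}).\tag{5}$$

Since $\alpha_n\|s_n\|\le2\sqrt{\alpha_n}(\alpha_n+D_n)$, it follows from (2) and (5) that

$$\alpha_n\langle g,v_{n+1}\rangle=o\big(D_n+\alpha_n(1+Y_n)\big).\tag{6}$$

By (5) and the convexity of $t^p$, there is a constant $K$ with

$$\|v_{n+1}\|^p\le\theta\|v_n\|^p+K\big(\|s_n\|^p+\alpha_n(1+Y_n)\big).\tag{7}$$

Choose $\mu>0$ with $K\mu\le\min\{c,\sigma/4,\zeta/2\}$, and define

$$E_n=\Gamma_n+\theta_n\pi_n(\Gamma_n-\Gamma_{n-1})+\mu\|v_n\|^p.$$

Because $Y_n=\Gamma_n+\theta_n(\Gamma_n-\Gamma_{n-1})+\theta_n(1+\theta_n)\|v_n\|^2$, we have

$$E_{n+1}-E_n=\pi_n\big(\Gamma_{n+1}-Y_n+\theta_n(1+\theta_n)\|v_n\|^2\big)+\mu\big(\|v_{n+1}\|^p-\|v_n\|^p\big).$$

Insert (2), (4), (6) and (7). For some $c'>0$ and all large $n$, this gives

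$$E_{n+1}-E_n\le\pi_n\alpha_n\Big(2\langle g,x_n-w\rangle+\zeta-\frac\sigma2Y_n\Big)-2c'(D_n+\|v_n\|^p).\tag{8}$$

By (2), we have $Y_n=\Gamma_n+o(1+\Gamma_n)$ and

$$\theta_n|\Gamma_n-\Gamma_{n-1}|\le2\theta_n\|v_n\|\sqrt{\Gamma_n}+\theta_n\|v_n\|^2=o(1+\Gamma_n+\|v_n\|^p).$$

Hence $\frac12\Gamma_n-\zeta\le E_n\le2Y_n+2\mu\|v_n\|^p+\zeta$ for large $n$. Together with (8) and $\alpha_n\to0$, this proves (3).

Finally, $2\langle g,x_n-w\rangle\le\sigma\Gamma_n/16+16\|g\|^2/\sigma$. So (3) yields $E_{n+1}\le(1-\sigma\pi_n\alpha_n/8)E_n+K'\pi_n\alpha_n$ for a constant $K'$ and large $n$. Thus $\{E_n\}$ is bounded above, and $\{x_n\}$ is bounded.

*Claim 2: Put $\psi_n=\langle V(\bar x)-\bar x,x_n-\bar x\rangle$. For each $\zeta>0$ there is $K$ such that $\psi_n\le\zeta+K(D_n+u_n^p)$ for all large $n$.*

Otherwise, since $\{x_n\}$ is bounded, there is a subsequence along which $\psi_n>\zeta$, $D_n\to0$, $u_n\to0$ and $x_n\rightharpoonup x^*$. The numbers $d_{j,n}$ are bounded, so (C1) gives $F_{j,n}\to0$ along this subsequence. By the maximizing choice in Algorithm 1, $\operatorname{dist}(y_n,C_{i,n})\to0$ for every $i$. Also $\operatorname{dist}(Ay_n,Q_{j,n})\to0$ for every $j$.

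Let $x_k$ be the point at which $C_{i,n}$ was built, with subgradient $\xi$. Then $\|x_k-y_n\|\le u_n+\theta_n\|v_n\|\to0$ and $x_k\rightharpoonup x^*$. The subgradients are bounded, so

$$c_i(x_k)\le\|\xi\|\operatorname{dist}(x_k,C_{i,n})\to0.$$

Weak lower semicontinuity gives $c_i(x^*)\le0$. In the same way, $q_j(Ax^*)\le0$. Hence $x^*\in\Omega$, and (1) contradicts $\psi_n>\zeta$.

*Claim 3: $x_n\to\bar x$.*

Fix $\zeta>0$. Since $\{x_n\}$ is bounded, we can choose an admissible $w$ such that $\|w-\bar x\|\le\zeta$ and $\langle g,x_n-w\rangle\le\psi_n+\zeta$ for all $n$. Insert Claim 2 into (3), and absorb the multiple of $\alpha_nD_n$ into $c'D_n$. For large $n$,

$$E_{n+1}-E_n\le\pi_n\alpha_n\Big(6\zeta-\frac\sigma4E_n\Big)+r_n,\qquad r_n=K''\alpha_nu_n^p-c'\|v_n\|^p,$$

where $K''$ is a constant. The lag hypothesis lets us apply Lemma 2.2 with $\kappa$ so small that $K''K_p\kappa^p\le c'$. Lemma 2.3 then gives $\limsup E_n\le28\zeta/\sigma$. Therefore

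$$\limsup\|x_n-\bar x\|\le\zeta+(56\zeta/\sigma+2\zeta)^{1/2}.$$

Letting $\zeta\to0$ completes the proof. □

For the lower bound, identify $\mathbb R^2$ with $\mathbb C$ and take, for any $N$ and $M$,

$$H_1=H_2=\mathbb C,\quad A=I,\quad V\equiv1,\quad q_1(y)=|y|,\quad\text{all other constraint functions}\equiv-1.\tag{9}$$

Then $\Omega=\{0\}$. Let $k(n)$ be the index at which $Q_{1,n}$ is built, and put $\lambda_n=\delta_{1,n}\rho_n/2$. As in [1, Remark 3.3], we fix $\varepsilon_n=o(\alpha_n)$ and let $\theta_n$ be chosen from the past iterates by any rule satisfying

$$0\le\theta_n\le\theta<1,\qquad\theta_n\|v_n\|\le\varepsilon_n.\tag{10}$$

This implies (C3), and it includes the choice $\theta_n=0$.

**Theorem 3.3** *Fix parameter sequences satisfying* (C1)*,* (C2) *and* (C4)*, with $\{\alpha_n\}$ nonincreasing, and fix an inertial rule satisfying* (10)*. Under* (S)*, put $(p,\ell)=(4/3,3)$. Under* (P)*, put $(p,\ell)=(2,1)$ and assume $\limsup\lambda_n<1$. Then there are $c_*,C_*>0$ such that the following hold for problem* (9) *and every $\kappa\in(0,1]$.*

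(i) *There are starting points and a nondecreasing sequence $k(n)\to\infty$, with $n-k(n)\le\kappa\alpha_n^{-1/p}$ for all large $n$, such that $\{x_n\}$ winds around $0$ infinitely often and*

$$\liminf|x_n|\ge c_*\kappa^{\ell+1}.$$

*In particular, $\{x_n\}$ diverges and none of its cluster points is a solution.*

(ii) *For all starting points and all lags with $\tau_n\le\kappa\alpha_n^{-1/p}$ for large $n$,*

$$\limsup|x_n|\le C_*\kappa^{\ell+1}.$$

The extra assumption under (P) is automatic for equal weights and $M\ge2$.

*Proof of* (i) Fix $0<\underline\lambda<\liminf\lambda_n$. Under (S) let $\Lambda=4$. Under (P) choose $\Lambda\ge4$ with $\limsup\lambda_n<1-2/\Lambda$. Put

$$h=\frac\kappa{11},\qquad W=\frac7{\underline\lambda h},\qquad R_*=\frac1{4W}\Big(\frac h{7\Lambda}\Big)^\ell.$$

Then $R_*<1/40$, and $R_*=c_*\kappa^{\ell+1}$ with $c_*$ independent of $\kappa$.

The construction depends on a large number $m$. In this part of the proof, constants in $O(\cdot)$ may depend on $\kappa$ and the fixed parameters, but not on $m$ or the time. Each $o(1)$ tends to zero as $m\to\infty$, uniformly in time.

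If $x_{k(n)}\ne0$, put $\nu_n=x_{k(n)}/|x_{k(n)}|$. Then $Q_{1,n}=\{y:\langle\nu_n,y\rangle\le0\}$ and

$$s_n=\lambda_n\Psi(\langle\nu_n,y_n\rangle_+)\nu_n,\qquad\Psi(r)=\min\{r,r^\ell\}.$$

Since $\Psi$ is Lipschitz,

$$x_{n+1}=x_n-(1-\alpha_n)\lambda_n\Psi(\langle\nu_n,x_n\rangle_+)\nu_n+\alpha_n(1-x_n)+O(\varepsilon_n).\tag{11}$$

For $n\ge1$ write $x_n=R_ne^{\mathrm i\phi_n}$, with $\phi_1$ and all increments $\omega_n=\phi_{n+1}-\phi_n$ in $(-\pi,\pi]$.

*Step 1: The first quarter turn.* Take $x_0=-1$ and $x_1=1-\mathrm iT$ with $T>0$, and at first keep $k(n)=0$. The half-plane is then $\{\operatorname{Re}y\ge0\}$. Hence $\operatorname{Im}z_n=\operatorname{Im}y_n$ and, as $\lambda_n<2$, $|\operatorname{Re}z_n-1|\le|\operatorname{Re}y_n-1|$. With $\Pi_n=\prod_{l=1}^{n-1}(1-\alpha_l)$, induction gives

$$|x_n-(1-\mathrm iT\Pi_n)|\le2b_n,\qquad b_1=0,\quad b_{n+1}=(1-\alpha_n)b_n+\varepsilon_n.$$

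The sequence $\{b_n\}$ does not depend on $T$ and tends to $0$, so $x_n\to1$. Moreover, as $T\to\infty$,

$$\sup_n|\phi_n+\arctan(T\Pi_n)|\to0.$$

Since $\Pi_{n+1}/\Pi_n\to1$, also $\sup_n|\omega_n|\to0$ as $T\to\infty$. Fix $T$ so large that, throughout this initial run,

$$|\phi_1+\pi/2|\le m^{-2},\qquad|\omega_n|\le m^{-2},\qquad\phi_n\le1/4.\tag{12}$$

End the run at a time $n_0\ge m$ such that $|R_{n_0}-1|\le1/4$, $|\phi_{n_0}|\le1/4$, $\alpha_{n_0}\le m^{-p}$, and $\varepsilon_n\le\alpha_n$ for $n\ge n_0$. Whatever half-planes are used later, Lemma 3.1(i) gives $R_{n+1}\le(1-\alpha_n)R_n+2\alpha_n$. Hence $R_n\le2$ for $n\ge n_0$.

*Step 2: A slowly varying time scale.* Define

$$m_{n_0}=m,\qquad m_{n+1}=\min\{\alpha_{n+1}^{-1/p},\ m_n+m_n^{-1/6}\}.$$

Then $\alpha_n\le m_n^{-p}$, and $\{m_n\}$ is nondecreasing because $\{\alpha_n\}$ is nonincreasing. If $n>n_0$ and $\alpha_n<m_n^{-p}$, then $m_n-m_{n-1}\ge m_n^{-1/6}$. As $p\ge4/3$, this implies $m_n^{-p}\le\int_{m_{n-1}}^{m_n}t^{-7/6}dt$. Therefore, for large $m$,

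$$\sum_{n\ge n_0}(m_n^{-p}-\alpha_n)\le7m^{-1/6}\le R_*.\tag{13}$$

*Step 3: The lags.* We divide time into cycles $j=0,1,\dots$, starting at times $n_j$. During cycle $j$ we freeze the quantities

$$R=R_{n_j},\qquad\bar m=m_{n_j},\qquad\beta=\bar m^{-1/\ell},\qquad\eta=(WR^{1-\ell})^{1/\ell}\beta.$$

Since $p=1+1/\ell$, we have $\alpha_n\le\beta/\bar m$ in this cycle. It consists of two phases.

- *Lap.* While $\phi_n<2\pi(j+1)$, let $k(n)$ be the least $k\ge\max\{1,k(n-1)\}$ with $\phi_k+\pi/2-\phi_n\ge\eta$. The index $k=n$ qualifies when $\eta\le\pi/2$, so $k(n)\le n$.
- *Rest.* From the first time that $\phi_n\ge2\pi(j+1)$, keep $k(n)=k(n-1)$ for $\lceil4h\bar m\rceil$ steps.

We prove by induction that the following statements hold at the start of each cycle, where $k=\max\{1,k(n_j-1)\}$.

(H1) $R\ge2R_*$.

(H2) $\phi_{n_j}\ge2\pi j-1/4$, and $\phi_l\le2\pi j+1/4$ for $1\le l\le n_j$.

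(H3) $\phi_k+\pi/2-\phi_{n_j}\le\Lambda\eta$, and $\omega_l\le(\Lambda-1)\eta$ for $k\le l<n_j$.

Under (H1), $\eta$ is comparable to $\beta$, and so is small. For $j=0$ and large $m$, the three statements follow from (12) and the choice of $n_0$. Assume them up to cycle $j$.

*Step 4: Motion within the cycle.* Define the gap $\chi_n=\phi_{k(n)}+\pi/2-\phi_n$. Then $\nu_n=-\mathrm ie^{\mathrm i(\phi_n+\chi_n)}$ and $\langle\nu_n,x_n\rangle=R_n\sin\chi_n$. We show by induction on $n$ that, at all times of the cycle with $n\le n_j+6h\bar m$,

$$|R_n-R|\le\sqrt\beta,\qquad-\sqrt\beta\le\chi_n\le\Lambda\eta.\tag{14}$$

For $n=n_j$ this follows from (H3) and the minimality of $k(n)$. Whenever (14) holds, (11) becomes

$$x_{n+1}=x_n(1+\mathrm it_ne^{\mathrm i\chi_n})+\alpha_n(1-x_n+o(1)),$$

where $t_n=(1-\alpha_n)\lambda_nR_n^{\ell-1}(\sin\chi_n)_+^\ell=O(1/\bar m)$. Taking the argument, the modulus, and the component along $x_n$, we obtain

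$$\omega_n=(1+o(1))t_n+O(\beta/\bar m),\qquad R_{n+1}-R_n=O(\beta/\bar m),\tag{15}$$

$$R_{n+1}\ge R_n-\Lambda\eta R_nt_n+\alpha_n(\cos\phi_n-R_n-o(1)).\tag{16}$$

Under (S) we have $t_n=o(1)(\chi_n)_+$, and under (P) we have $t_n\le\lambda_n(\chi_n)_+$. In both cases (15) gives

$$-O(\beta/\bar m)\le\omega_n\le(1-2/\Lambda)(\chi_n)_++O(\beta/\bar m)\le(\Lambda-2+o(1))\eta.\tag{17}$$

Also $R^{\ell-1}\eta^\ell=W/\bar m$, so

$$\omega_n\ge\frac{7-o(1)}{h\bar m}>0\qquad\text{whenever }\chi_n\ge\eta.\tag{18}$$

We now verify (14) at time $n+1$. Summing (15) gives $R_{n+1}=R+O(\beta)$. If the index does not advance, then (17) and (18) give

$$\chi_{n+1}=\chi_n-\omega_n\le\max\{\chi_n,(1+o(1))\eta\}.\tag{19}$$

If it advances, then minimality, (H3) and (17) give

$$\chi_{n+1}<\eta+\omega_{k(n+1)-1}\le\Lambda\eta.\tag{20}$$

During the lap the gap is at least $\eta$. During the rest, (17) gives $\chi_{n+1}\ge\min\{\chi_n,0\}-O(\beta/\bar m)$, so the gap stays above $-O(\beta)$. This proves (14) for large $m$, and in fact $\chi_n=O(\beta)$.

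The lap has to cover an angle of at most $2\pi+1/4<6.6$. By (18) it lasts at most $h\bar m$ steps. Consequently

$$n_{j+1}-n_j\le5h\bar m+1,\tag{21}$$

and the preceding estimates cover the whole cycle.

*Step 5: Renewal of* (H2) *and* (H3). During the rest, $\phi_n+\chi_n$ is constant. So $\phi_n=2\pi(j+1)+O(\beta)$ there and at time $n_{j+1}$. This renews (H2).

At the last step of the lap, $\phi_{k(n)}\ge\phi_n-\pi/2>2\pi j+1/4$. By (H2),

$$k(n_{j+1}-1)>n_j.\tag{22}$$

Thus the increment in (20) at the last advance of the index belongs to the present cycle. By (17), the gap just after that advance is at most $(\Lambda-1+o(1))\eta$, and (19) preserves this bound to the end of the cycle. By (22), all increments needed for the next instance of (H3) satisfy (17).

Finally, $R_{n_{j+1}}=R+O(\beta)$ and $m_{n_{j+1}}=\bar m+O(\bar m^{5/6})$. Hence the next value of $\eta$ is $(1+o(1))\eta$, and (H3) is renewed.

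*Step 6: Renewal of* (H1). If $R>4R_*$, then $R_{n_{j+1}}\ge3R_*$. Suppose instead that $R\le4R_*<1/10$. Let $\Delta_j$ be the sum of $m_n^{-p}-\alpha_n$ over the cycle. We sum (16) over the cycle and estimate three contributions.

- By (15), $\sum t_n\le2\pi+1/4+o(1)$. The projection steps therefore lose at most $7\Lambda R\eta=7\Lambda(WR)^{1/\ell}\beta\le h\beta$.
- On the lap, $\sum\alpha_n\le h\beta$. The viscosity term there loses at most $1.2h\beta$.
- On the rest, $\cos\phi_n=1-o(1)$ and $\sum\alpha_n\ge(4-o(1))h\beta-\Delta_j$. The viscosity term there gains at least $0.8\big((4-o(1))h\beta-\Delta_j\big)$.

Hence $R_{n_{j+1}}\ge R-\Delta_j$. Combining the two cases over all cycles so far, and using (13), we get

$$R_{n_{j+1}}\ge3R_*-\sum_{l\le j}\Delta_l\ge2R_*.$$

This completes the induction for one sufficiently large $m$.

We have shown that $R_n\ge R_*$ for $n\ge n_0$ and that $\phi_n\to\infty$. By (22), $k(n)\to\infty$. If $n$ lies in cycle $j+1$, then (21) and (22) give

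$$n-k(n)\le10hm_n+2\le11hm_n\le\kappa\alpha_n^{-1/p}.$$

This proves (i).

*Proof of* (ii) Here $o(\cdot)$ refers to $n\to\infty$. The iterates are bounded by Claim 1. By (10) and (5), we have $|y_n|^2=|x_n|^2+o(\alpha_n)$ and $|v_{n+1}|^p\le2|s_n|^p+o(\alpha_n)$. So (4) and (6), with $w=0$, give

$$|x_{n+1}|^2\le|x_n|^2+2\alpha_n|x_n|-\frac c2(D_n+|v_{n+1}|^p)+o(\alpha_n),\tag{23}$$

where $c$ depends only on $\liminf\rho_n(4-\rho_n)$. Put

$$R=(54K_p/c)^\ell\kappa^{\ell+1},\qquad r_n=27R^{1-p}\alpha_nu_n^p-\frac c2|v_{n+1}|^p.$$

Since $27R^{1-p}K_p\kappa^p=c/2$, Lemma 2.2 shows that $\{r_n\}$ satisfies the hypothesis of Lemma 2.3.

Let $n$ be large and $|x_n|\ge R$. If $u_n\ge|x_n|/3$, then $3|x_n|\le27R^{1-p}u_n^p$. Otherwise $x_{k(n)}\ne0$ and $\langle\nu_n,x_n\rangle\ge|x_n|-2u_n\ge R/3$. Along such indices $D_n$ is bounded away from zero, so $3\alpha_n|x_n|\le cD_n/2$. In both cases (23) yields

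$$|x_{n+1}|^2\le|x_n|^2+r_n-R\alpha_n/2.$$

For every large $n$, (23) also gives $|x_{n+1}|^2\le|x_n|^2+r_n+O(\alpha_n)$. By Lemma 2.3, $\limsup|x_n|\le R$. □

**Corollary 3.4** *Let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, let $b\ge0$, and assume* (C1)*,* (C4) *and* (10)*. Under* (S)*, Algorithm 1 converges strongly for all problems, contractions, starting points and lags $\tau_n=O(n^b)$ if and only if $b<3a/4$. Under* (P)*, with $\limsup\lambda_n<1$, it does so if and only if $b<a/2$.*

*Proof* Combine Theorem 3.2(a), (b) with Theorem 3.3(i). □

For the choice $\alpha_n=(n+1)^{-1/2}$ used in the experiments of [1], the critical lag is therefore $n^{3/8}$. For under-relaxed steps without the safeguard it is $n^{1/4}$.

## 4 Examples

**Example 4.1** (Sharpness of Theorem 3.2(c)) Assume (C1), (C2) and (C4). Let $n-\tau_n$ be nondecreasing and unbounded, and suppose that $\sum_{l\in I_n}\alpha_l\not\to0$. Then there are $\kappa>0$ and infinitely many disjoint intervals $[a,b]$ with $a=b-\tau_b$ and $\sum_{l=a}^b\alpha_l\ge\kappa$.

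In $\mathbb R^2$ take $c_1(x)=|x^{(1)}|+x^{(2)}$, let all other constraint functions equal $-1$, and let $V\equiv(0,1)$ and $\theta_n=0$. Then $\operatorname{int}\Omega\ne\emptyset$ and $\bar x=0$. Throughout each interval $[a,b]$, use one half-plane built at $x_a$ with a subgradient $(\pm1,1)$. This respects the lag bound.

The vector $f=(\mp1,1)$ is orthogonal to $s_n$ for $n\in[a,b]$. Hence $1-\langle f,x_{n+1}\rangle=(1-\alpha_n)(1-\langle f,x_n\rangle)$ there, and

$$|1-\langle f,x_{b+1}\rangle|\le e^{-\kappa}|1-\langle f,x_a\rangle|.$$

This rules out $x_n\to0$, under either stepsize rule.

**Example 4.2** (Condition (C3′) cannot be replaced by a cap independent of $A$) Given $\varepsilon>0$, take $H_1=H_2=\mathbb R$, $N=M=1$, $c_1\equiv-1$, $q_1=|\cdot|$, $V\equiv0$ and $Ax=Lx$, where $L>0$ and $2L^2\varepsilon\ge1$. Use rule (S) with

$$\tau_n=0,\qquad\rho_n=3.5,\qquad\alpha_n=(n+1)^{-1/2},\qquad\theta_n=\min\{0.75,\varepsilon/|v_n|\}.$$

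These are the parameters of [1, Example 4.2], with the inertial step capped at $\varepsilon$.

Suppose that $x_{n-1}$ and $x_n$ have opposite signs and modulus at least $\varepsilon$. Then $y_n=x_n+\varepsilon\operatorname{sgn}x_n$ and $|G_{1,n}|\ge1$, so $z_n=-\frac34y_n$. The sign changes again, and

$$|x_{n+1}|=\tfrac34(1-\alpha_n)(|x_n|+\varepsilon).$$

Take $x_1=-x_0$ so large that $|x_n|\ge\varepsilon$ for $n\le8$. Since $\alpha_n\le1/3$ for $n\ge8$, this bound persists. Thus the signs alternate and $|x_n|\to3\varepsilon$, although $\Omega=\{0\}$.

## 5 Conclusions

The convergence theorem of [1] remains valid for half-spaces of age $o(\alpha_n^{-3/4})$. For nonincreasing $\{\alpha_n\}$ it fails at every constant multiple of $\alpha_n^{-3/4}$, already in the plane, and no admissible prescribed weights or relaxation parameters, nor any inertial rule of the form (10), prevents this. Compared with under-relaxed plain steps, the safeguard raises the critical exponent from $1/2$ to $3/4$.

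The lower bound uses a constraint that is nonsmooth at the solution and lags adapted to the trajectory. We have not determined the thresholds for smooth constraints or for a prescribed schedule such as $k(n)=n-\lfloor n^b\rfloor$. Nor have we proved sharpness for the plain rule without under-relaxation.
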